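\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HP}{\mathcal{H}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{The Capacity of the Finite-Buffer Channel with Exponential Service for Large Buffers or Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-binary deletion channel is the usual model for packets lost at a full buffer. We study the buffer itself. A sender without feedback offers $q$-ary symbols, at times of its choice and possibly in bursts, to a first-in first-out queue with room for $B$ packets and a unit-rate exponential server. Packets that find the buffer full are deleted, and the receiver sees the surviving symbols but not their timing. We determine the gap between the capacity and the erasure bound $\ln q$, up to a factor $1+o(1)$, whenever $B+q\to\infty$. For every fixed alphabet, including the binary one, the capacity is $\ln q-(2+o(1))(\ln B)^2/B^2$ nats per unit time. For fixed $B\ge2$ and $q\to\infty$, the gap is $\frac1B\ln\ln q$ plus an explicit constant plus $o(1)$. Bursts are essential for the first law: if consecutive packets must be at least a fixed time $\delta\in(0,1]$ apart, the gap for a fixed alphabet is $B^{-1+o(1)}$.
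\end{abstract}

\section{Introduction}
A buffer that overflows removes packets from a stream without marking their places. This is the application for which Diggavi and Grossglauser~\cite{DG} and Rahmati and Duman~\cite{RD} bound the capacity of non-binary deletion channels. The underlying question is how far the capacity of such a link lies below that of the corresponding erasure channel. The upper bound of~\cite{RD} takes the losses to be independent and identically distributed (i.i.d.). In a queue, however, losses are correlated, and the sender influences them by choosing when to transmit.

In this paper, we treat the queue directly. It holds $B$ packets, has a unit-rate exponential server and carries no other traffic. The sender chooses the $q$-ary symbols and their arrival times, and has no feedback. The receiver observes only the sequence of surviving symbols. Let $C(B,q)$ be the capacity in nats per unit time. If the positions of the losses were revealed, the sender could flood the buffer and approach the rate $\ln q$. We therefore study the gap
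\[
\Gamma(B,q)=\ln q-C(B,q).
\]

Our main result is that $\Gamma(B,q)=(1+o(1))\HP(T)/T$ as $B+q\to\infty$, with no relation assumed between $B$ and $q$. Here $\HP(T)$ is the entropy of the Poisson distribution with mean $T$, and $T$ is the root of the elementary equation~\eqref{eq-T} below. In the two extreme cases we obtain
\begin{align}
C(B,q)&=\ln q-(2+o(1))\frac{(\ln B)^2}{B^2} &&(q\text{ fixed},\ B\to\infty),\label{eq-largeB}\\
C(B,q)&=\ln q-\frac1B\ln\frac{B\ln q}{(B+1)!}-1-\frac1B+o(1) &&(B\ge2\text{ fixed},\ q\to\infty).\label{eq-largeq}
\end{align}

One might expect a gap of order $1/B$, since a steadily fed queue overflows or runs empty at least that often. We show that this is correct, up to logarithmic factors, when the peak sending rate is bounded. An unconstrained sender does much better by overflowing the buffer on purpose once every $T$ time units. The overflow returns the buffer to a known state, and its only cost is the entropy of the number of packets that got in. The converse shows that overflows cannot be made rarer, and that no choice of symbols can hide their cost.

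Section~\ref{sec-prev} reviews related work, and Section~\ref{sec-prelim} gives the model and some elementary facts. Section~\ref{sec-main} states and proves the main theorems. Section~\ref{sec-impl} derives~\eqref{eq-largeB} and treats a bounded peak rate, and Section~\ref{sec-concl} concludes.

\section{Previous Works}\label{sec-prev}
Diggavi and Grossglauser~\cite{DG} model a finite buffer as a finite-state channel with a given loss process. They show that with state information at the receiver only the loss probability matters. Without it, they obtain achievable rates from simple decoders. For i.i.d. deletions with probability $d$, their bounds place the capacity within the binary entropy $H_b(d)$ of $(1-d)\ln q$; see also~\cite{MTL,TNB} and the survey~\cite{CR}. Rahmati and Duman~\cite{RD} split the alphabet into pairs and prove $C_{2K}(d)\le C_2(d)+(1-d)\ln K$, where $C_q(d)$ is the i.i.d. deletion capacity. In these works the sender has no influence on the losses.

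Sender-controlled arrivals at an exponential server go back to Anantharam and Verd\'u~\cite{AV}, whose buffer is infinite and whose receiver observes the departure times. Tavan, Yates and Bajwa~\cite{TYB} study the timing channel of a bufferless queue. Chatterjee, Seo and Varshney~\cite{CSV} consider symbol noise that depends on the queue length. We know of no earlier upper bound below $\ln q$ for the channel studied here.

Several of our tools are borrowed. Lemma~\ref{lem-code} is the random coding argument of Gallager~\cite{Gal} and of~\cite{DG}. Lemma~\ref{lem-block} combines block side information, as in Fertonani and Duman~\cite{FD}, with a test distribution on the output, as in Cheraghchi~\cite{Che}. The principle that a good code lets the receiver recover much of the deletion pattern is used for small i.i.d. deletion probabilities in~\cite{KMS,KM}. Our exponential and second-moment estimates for the queue follow the methods of Kingman~\cite{K62,K64}. The new ingredients are the schedule of Lemma~\ref{lem-probe} and the converse arguments that apply to every schedule, in particular Lemma~\ref{lem-clock}.

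\section{Preliminaries}\label{sec-prelim}
\subsection{Channel Model}
Let $B\ge1$ and $q\ge2$ be integers, and put $\Lambda=\ln q$. Service \emph{epochs} form a unit-rate Poisson process. At each epoch the oldest packet in the buffer departs. If the buffer is empty, the epoch is \emph{wasted}.

An input of duration $L$ is a finite list $x=((t_1,x_1),(t_2,x_2),\dotsc)$ with $0<t_1\le t_2\le\dotsb\le L$ and $x_k\in\{1,\dotsc,q\}$. Packet $k$ is \emph{offered} at time $t_k$, with ties resolved in list order. It is \emph{accepted} if the buffer holds fewer than $B$ packets, and \emph{deleted} otherwise. The buffer starts empty and is allowed to drain at the end, so the output $Y$ is the word of accepted symbols. The capacity $C(B,q)$ is the supremum of the rates per unit time achievable with vanishing average error probability. For $B=1$ and $t_k=k\delta$, the packets after the first pass through an i.i.d. deletion channel with $d=e^{-\delta}$.

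We will also start the buffer with an arbitrary occupancy $z$; the initial packets are not part of $Y$. Let $Z_u$ be the right-continuous occupancy. For an interval $(u,v]$, let $N$, $W$, $a$, $A$ and $R$ count, respectively, the epochs, wasted epochs, offers, acceptances and deletions in it. We write $N_t=N(0,t]$. Then $A=a-R$, and
\begin{equation}\label{eq-cons}
Z_v-Z_u=A(u,v]-N(u,v]+W(u,v],\qquad \E W(u,v]=\int_u^v\PP(Z_y=0)\,dy .
\end{equation}
For a fixed input, the acceptances after time $u$ depend on the past only through $Z_u$. Two buffers driven by the same offers and epochs keep their occupancies in the same order. In particular, they agree from the moment the lower one is full.

We use the following standard facts about the Poisson law:
\begin{itemize}
\item $\max_k\PP(N_t=k)\le t^{-1/2}$, and $\PP(\inf_{u\le t}(N_u-u)\le-y)\le e^{-y^2/2t}$ for $y>0$.
\item $\HP(t)=t\ln(e/t)+O(t^2)$ as $t\to0$, and $\HP(t)=\frac12\ln t+O(1)$ as $t\to\infty$.
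\item $\HP(t)/t$ is continuous and nonincreasing. Indeed, $\HP(t+h)-\HP(t)=I(N_h;N_{t+h})$ is nonincreasing in $t$ by data processing, so $\HP$ is concave.
\end{itemize}
A union bound over intervals with integer endpoints also gives, for an integer $\ell\ge1$,
\begin{equation}\label{eq-gap}
\PP\big((0,L]\text{ contains an epoch-free interval longer than }\ell\big)\le(L+1)e^{1-\ell}.
\end{equation}

\subsection{A Predictive View of the Output}
Fix $x$ and $z$, and pad $Y$ with infinitely many blanks. For each possible prefix, choose a most probable next letter. Call an index $i$ a \emph{surprise} if $Y_i$ differs from the letter chosen for $Y_1\dotsm Y_{i-1}$. Every distribution $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$. Hence, by the chain rule,
\begin{equation}\label{eq-surprise}
\E[\text{number of surprises}]\le H(Y).
\end{equation}
Here and in the converse lemmas, $H(Y)$ is the entropy of the output for the fixed pair $(x,z)$.

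\section{Matching Bounds on $C(B,q)$}\label{sec-main}
Let $\psi(t,b)=(t+b)\ln(1+b/t)-b$. For $b>0$, this function decreases from $\infty$ to $0$ as $t$ increases. We can therefore define $T=T(B,q)>0$ by
\begin{equation}\label{eq-T}
(T+B)\ln\Big(1+\frac BT\Big)-B=\kappa,\qquad\text{where }\kappa=\ln(1+B\ln q).
\end{equation}

\begin{theorem}\label{thm-main}
For the channel of Section~\ref{sec-prelim}, as $B+q\to\infty$,
\[
C(B,q)=\ln q-(1+o(1))\frac{\HP(T)}{T}.
\]
\end{theorem}

When the alphabet is very large compared with the buffer, we have a more precise statement.

\begin{theorem}\label{thm-q}
Let $\tau=\big((B+1)!/(B\ln q)\big)^{1/B}$. Along any sequence of pairs $(B,q)$ with $B\ge2$ and $\tau\to0$,
\[
\Gamma(B,q)=\ln\frac1\tau+1+\frac1B+o(1).
\]
For $B=1$ and $q\to\infty$, we have $\Gamma(1,q)=\ln(1/\tau)+O(1)$.
\end{theorem}

All limits below are taken along a sequence with $B+q\to\infty$, so that $\kappa\to\infty$. We fix $\eta\in(0,\frac12]$ and put $r=\sqrt T(\ln B)^{1/4}$. The first lemma is a Poisson tail estimate, proved in Appendix~\ref{app-tail}. It will show that the cost of wasted epochs changes from negligible to prohibitive at the time scale $T$.

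\begin{lemma}\label{lem-tail}
Suppose $\liminf T>0$. Then $B\to\infty$, $T=o(B^2)$ and $r=o(B)$. Moreover, eventually,
\begin{align}
\Lambda\,\E(N_t-t-B-r)^+&\ge B^{\eta/30}&&\text{for }t=(1+\eta)T,\label{eq-above}\\
\Lambda\,(t/b)\,e^{-\psi(t,b)}&\le B^{-\eta/30}&&\text{for }0<t\le(1-\eta)T\text{ and }b=B-2r.\label{eq-below}
\end{align}
\end{lemma}

\subsection{Achievable Rates}
A \emph{cycle} of length $t$ is a schedule of offer times in $(0,t]$ that ends with a \emph{closing burst} of $B$ packets at time $t$. We run it from a full buffer, and it always ends with a full buffer. Let $S$ be the random set of packets accepted during the cycle.

\begin{lemma}\label{lem-code}
For every cycle, $\Gamma(B,q)\le\big(H(S)+\Lambda\,\E W(0,t]\big)/t$.
\end{lemma}
\begin{IEEEproof}
Fill the buffer with $B$ dummy packets, which the receiver discards. Then repeat the cycle $n$ times, with all codeword symbols drawn independently and uniformly. The patterns $S_1,\dotsc,S_n$ are i.i.d., and $\E|S|=t-\E W(0,t]$ by~\eqref{eq-cons}. With probability tending to one, the pattern sequence lies in a fixed set of at most $e^{n(H(S)+\epsilon)}$ sequences, each accepting at least $n(\E|S|-\epsilon)$ packets. The decoder looks for a codeword that produces $Y$ under one of these sequences. A given wrong codeword qualifies with probability at most $e^{n(H(S)+\epsilon)}q^{-n(\E|S|-\epsilon)}$. Hence all rates below $(\Lambda\E|S|-H(S))/t$ are achievable.
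\end{IEEEproof}

If the cycle consists of the closing burst alone, then $S$ is a function of $N_t$. Thus, for all $t>0$,
\begin{equation}\label{eq-burst}
\Gamma(B,q)\le\frac{\HP(t)+\Lambda\,\E(N_t-B)^+}{t}.
\end{equation}
Cycles longer than $B$ must also feed the buffer along the way. Steady feeding risks many small overflows, each of which adds entropy. We avoid them by inserting a few short bursts, each followed by a pause, so that premature overflows are confined to a few known times.

\begin{lemma}\label{lem-probe}
If $T\to\infty$, then $\Gamma(B,q)\le(1+o(1))\dfrac{\ln T}{2T}$.
\end{lemma}
\begin{IEEEproof}
Let $J=\lceil(\ln T)^2\rceil$, $g=\lfloor(1-\eta)T/J\rfloor$, $t=Jg$, $m=\lceil r\rceil$, $s=\lceil\sqrt T\rceil$ and $b=B-2r$. Apart from the closing burst, let the number of packets offered in $(0,u]$ be
\[
a(u)=\max\{0,\ g\lfloor u/g\rfloor-m,\ \lfloor u\rfloor-m-s\},\qquad 0\le u\le t.
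\]
Eventually $0\le u-a(u)\le2r$ for all $u$. Call a packet \emph{paced} if its offer time is not a multiple of $g$. Let $G$ be the event that some paced packet is deleted.

\emph{Paced packets are rarely deleted.} Suppose one is deleted at the integer time $u\in(jg,(j+1)g)$. Then $Z_u=B$ and $a(u)=u-m-s$, while $a(jg)\ge jg-m$. If no epoch in $(jg,u]$ is wasted, \eqref{eq-cons} gives
\[
N(jg,u]<a(u)-a(jg)\le u-jg-s.
\]
Otherwise, let $w$ be the last wasted epoch in this interval. Then $N(w,u]\le u-w+2r-B$, so $N(\lceil w\rceil,u]<u-\lceil w\rceil-s$. In either case, an interval with integer endpoints and length at most $g$ has a count more than $s$ below its mean. Therefore
\[
\PP(G)\le(t+1)^2e^{-s^2/2g}\le(t+1)^2e^{-J/2}=o(1/t).
\]

\emph{Few epochs are wasted.} Up to the closing burst, define
\[
X_u=B-Z_u-(u-a(u))=N_u-W(0,u]+R(0,u]-u,\qquad V_u=e^{\theta X_u-\lambda u},
\]
where $e^\theta=1+b/t$ and $\lambda=e^\theta-1-\theta\ge0$. Departures have intensity $1\{Z_u>0\}$. So, away from the instants at which deletions occur, the drift of $V$ is
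\[
V_u\big(-\theta-\lambda+(e^\theta-1)1\{Z_u>0\}\big)=-(b/t)\,V_u\,1\{Z_u=0\}.
\]
When $Z_u=0$ we have $X_u\ge b$, and hence $V_u\ge e^{\theta b-\lambda t}=e^{\psi(t,b)}$. Just after a deletion we have $X_u\le0$, so each deletion instant raises $V$ by at most $1$. There are at most $J+t1_G$ such instants. Since $V_0=1$ and $V_t\ge0$, taking expectations and using~\eqref{eq-cons} gives
\[
(b/t)\,e^{\psi(t,b)}\,\E W(0,t]\le1+J+t\,\PP(G).
\]
By~\eqref{eq-below}, $\Lambda\,\E W(0,t]\le(J+2)B^{-\eta/30}$, and this tends to zero because $J=O((\ln B)^2)$.

\emph{The pattern has little entropy.} Let $F\supseteq G$ be the event that an epoch is wasted or a packet preceding the closing burst is deleted. If such a deletion occurs at time $u$ and no epoch is wasted, then $N_u<a(u)\le u-m$. Hence
\[
\PP(F)\le e^{-\sqrt{\ln B}/2}+\E W(0,t]=o\big((\ln B)^{-3}\big).
\]
The packets accepted from a burst form a prefix of it. Outside $F$, therefore, $S$ is a function of $N_t$. On $F\setminus G$ it takes at most $(t+1)^J(B+1)$ values, and on $G$ at most $2^t(B+1)$ values. It follows that
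\[
H(S)\le\HP(t)+\ln3+\PP(F)\,O\big((\ln B)^3\big)+\PP(G)\,t\ln2=\tfrac12\ln T+O(1).
\]
Finally, $t=(1-\eta-o(1))T$. Apply Lemma~\ref{lem-code} and let $\eta\to0$.
\end{IEEEproof}

\subsection{Upper Bounds}
We first reduce the converse to a statement about a single deterministic input. Let $\sigma\ge0$ be a function on $q$-ary words; it will measure how much a word can be compressed. For an input $x$ of duration $L$ and an initial occupancy $z$, define
\[
\cost(x,z)=H(Y)+\E\sigma(Y)+\Lambda\,\E W(0,L].
\]

\begin{lemma}\label{lem-block}
Suppose $\sum_{|y|=m}q^{-m}e^{\sigma(y)}\le e^{\gamma(m)}$ for all $m$, where $\gamma$ is concave and nondecreasing on $[0,\infty)$. Then, for every $L>0$,
\[
L\,\Gamma(B,q)\ge\inf_{x,z}\cost(x,z)-2\ln\big(e(L+1)\big)-\gamma(L).
\]
\end{lemma}
\begin{IEEEproof}
Take a code of duration at most $nL$ and a uniform message $M$. Cut time into blocks of length $L$. Give the receiver the word $Y^{(j)}$ accepted in block $j$ and the number $D_j$ of departures in it. These data determine the occupancies at the block boundaries, so
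\[
I(M;Y)\le\sum_{j=1}^n\Big[H(D_j)+H(|Y^{(j)}|)+H\big(Y^{(j)}\,\big|\,|Y^{(j)}|\big)-H\big(Y^{(j)}\,\big|\,M,Z_{(j-1)L}\big)\Big].
\]
By Gibbs' inequality, the third term is at most $\E[\Lambda|Y^{(j)}|-\sigma(Y^{(j)})+\gamma(|Y^{(j)}|)]$. We have $\E D_j\le L$ and $\sum_j\E|Y^{(j)}|\le nL+B-\E W(0,nL]$. A nonnegative integer variable of mean $\mu$ has entropy at most $\ln(e(\mu+1))$. With $L'=L+B/n$, Jensen's inequality now gives
\[
\tfrac1nI(M;Y)\le\Lambda L'-\inf_{x,z}\cost(x,z)+2\ln\big(e(L'+1)\big)+\gamma(L').
\]
Let $n\to\infty$ and use Fano's inequality.
\end{IEEEproof}

Say that $y$ has an \emph{$\ell$-repeat} if some word of length $\ell$ occurs in it, as a contiguous subword, at two different positions. For a uniform word and two given positions, overlapping or not, this has probability $q^{-\ell}$. Thus we may take
\begin{equation}\label{eq-sigma}
\sigma(y)=\ell\Lambda\cdot1\{y\text{ has an $\ell$-repeat}\},\qquad\gamma(m)=2\ln(m+1).
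\end{equation}

The next lemma shows that an input which wastes few epochs must overflow regularly.

\begin{lemma}\label{lem-overflow}
Suppose $\liminf T>0$ and let $t=(1+\eta)T$. Consider a sequence of pairs $(x,z)$ with $\Lambda\,\E W(0,L]=O(\ln B)$. Then, uniformly over windows $(u,u+t]\subseteq(0,L]$, the window eventually contains more than $r$ offers, and it contains a deletion with probability $1-o(1)$.
\end{lemma}
\begin{IEEEproof}
The event $Q=\{Z_u+a(u,u+t]\le B+t+r\}$ is independent of the epochs in the window. On $Q$, \eqref{eq-cons} gives $W(u,u+t]\ge N(u,u+t]-t-B-r$. By~\eqref{eq-above}, $\PP(Q)B^{\eta/30}=O(\ln B)$, so $\PP(Q)\to0$. If the window had at most $r$ offers, $Q$ would be certain. By Chebyshev's inequality, $N(u,u+t]\le t+r$ with probability $1-o(1)$. When this holds and $Q$ fails,
\[
R(u,u+t]\ge Z_u+a(u,u+t]-N(u,u+t]-B>0,
\]
as required.
\end{IEEEproof}

The randomness caused by overflows might still be invisible in $Y$, because different patterns can produce the same word. The following lemma is our means of excluding this. If $H(Y)$ is small, then at most times the next $\ell$ accepted symbols are essentially determined by the occupancy. They can then serve as a time stamp.

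\begin{lemma}\label{lem-clock}
Fix $(x,z)$ and an integer $1\le\ell\le B$. Let $U_u$ be the $\ell$ letters that follow position $A(0,u]$ in the padded output. Let $w(u,\zeta)$ be a most probable value of $U_u$ given $Z_u=\zeta$. Then
\[
\int_0^L\PP\big(U_u\ne w(u,Z_u)\big)\,du\le2\ell^2H(Y)+L(L+1)e^{1-\ell}.
\]
\end{lemma}
\begin{IEEEproof}
If $Z_u\le B-\ell$, the next $\ell$ offers (or all remaining ones) are certainly accepted, so $U_u=w(u,Z_u)$.

In general, the Markov property makes $w(u,Z_u)$ an optimal guess of $U_u$ given the entire past at time $u$. Another guess based on the past is obtained by extending the word accepted so far $\ell$ times with the predictor used in~\eqref{eq-surprise}. That guess fails only if one of the next $\ell$ indices is a surprise. Hence
\[
\PP\big(U_u\ne w(u,Z_u)\big)\le\PP(u\in\mathcal T_i\text{ for some surprise }i),\qquad
\mathcal T_i=\{u:\ Z_u>B-\ell,\ i-\ell\le A(0,u]<i\}.
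\]
On $\mathcal T_i$, the number of departures $z+A(0,u]-Z_u$ takes fewer than $2\ell$ values. The buffer is nonempty there, so the next epoch always changes this number. Thus $\mathcal T_i$ is covered, up to endpoints, by $2\ell$ epoch-free intervals. Outside the event in~\eqref{eq-gap}, every $\mathcal T_i$ has measure at most $2\ell^2$. Integrate over $u$ and apply~\eqref{eq-surprise}.
\end{IEEEproof}

\begin{lemma}\label{lem-large}
If $T\to\infty$, then $\Gamma(B,q)\ge(1-o(1))\dfrac{\ln T}{2T}$.
\end{lemma}
\begin{IEEEproof}
Fix a positive integer $K$. Let $t=(1+\eta)T$, $g=t+\eta T$ and $L=(K+1)g$, and use~\eqref{eq-sigma} with $\ell=\lfloor T^{1/4}\rfloor\le B$. We claim that
\begin{equation}\label{eq-claim}
\inf_{x,z}\cost(x,z)\ge(K/2-o(1))\ln T .
\end{equation}
It suffices to consider a sequence of pairs $(x,z)$ of cost at most $K\ln T$. For these, $H(Y)\le K\ln T$ and Lemma~\ref{lem-overflow} applies. Also, with probability $1-o(1)$, $Y$ has no $\ell$-repeat and $W(0,L]\le(\ln T)^2$.

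\emph{Checkpoints.} The integral in Lemma~\ref{lem-clock} is $o(T)$. By averaging, there is a deterministic $u_0\in[0,g]$ such that, with probability $1-o(1)$,
\[
U_{u_j}=w(u_j,Z_{u_j})\quad\text{at all the times }u_j=u_0+jg,\ 0\le j\le K.
\]
If this holds and $Y$ has no $\ell$-repeat, then $A(0,u_j]$ is the number of letters before the first occurrence of $w(u_j,Z_{u_j})$ in the padded output. This remains true when that word contains blanks.

\emph{Occupancies.} For $1\le j\le K$, let $n_j$ be the number of epochs in $(u_{j-1},u_{j-1}+\eta T]$. Let $\mathcal G$ be the configuration of epochs outside these $K$ intervals. It is independent of $\mathbf n=(n_1,\dotsc,n_K)$, and it determines $Z_{u_0}$. For $j\ge1$, it also determines the occupancy $Z_j^*$ at time $u_j$ of a buffer started full at time $u_j-t$. By Lemma~\ref{lem-overflow}, with probability $1-o(1)$ the true buffer is full at some time in $(u_j-t,u_j]$. In that case $Z_{u_j}=Z_j^*$.

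\emph{Counting.} With probability $1-o(1)$, we can therefore compute all $Z_{u_j}$ and $A(0,u_j]$ from $(Y,\mathcal G)$. By~\eqref{eq-cons},
\[
n_j=A(u_{j-1},u_j]-Z_{u_j}+Z_{u_{j-1}}-N(u_j-t,u_j]+W(u_{j-1},u_j].
\]
So $(Y,\mathcal G)$ yields a list of at most $(1+(\ln T)^2)^K$ vectors that contains $\mathbf n$ with probability $1-o(1)$. Given $\mathcal G$, each value of $\mathbf n$ has probability at most $(\eta T)^{-K/2}$. Hence every deterministic set $\mathcal Y$ of words satisfies
\[
\PP(Y\in\mathcal Y)\le o(1)+|\mathcal Y|\,\big(1+(\ln T)^2\big)^K(\eta T)^{-K/2}.
\]
Fix $\epsilon>0$, and take for $\mathcal Y$ the outputs of probability at least $T^{-K/2+\epsilon}$. Then $\PP(Y\in\mathcal Y)\to0$, so $H(Y)\ge(K/2-\epsilon-o(1))\ln T$. This proves~\eqref{eq-claim}.

Lemma~\ref{lem-block} now gives
\[
\Gamma(B,q)\ge\frac{(K/2-4-o(1))\ln T}{(K+1)(1+2\eta)T}.
\]
Let $K\to\infty$ and $\eta\to0$.
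\end{IEEEproof}

\begin{lemma}\label{lem-mid}
If $T\to T_0\in(0,\infty)$, then $\liminf\Gamma(B,q)\ge\HP(T_0)/T_0$.
\end{lemma}
\begin{IEEEproof}
Here $B\to\infty$ and $r\to\infty$. Since $\kappa\sim B\ln B$ by~\eqref{eq-T}, also $\Lambda\to\infty$. Put $t=(1+\eta)T$ and $g=(1+2\eta)T_0$. Fix $L>3g$, and use~\eqref{eq-sigma} with $\ell=1$. We claim that
\begin{equation}\label{eq-claim2}
\inf_{x,z}\cost(x,z)\ge(L-3g)\HP(g)/g-o(1).
\end{equation}
We may consider a sequence of pairs $(x,z)$ whose cost is at most a constant $c_0$. Then, with probability $1-o(1)$, no epoch is wasted and no symbol occurs twice in $Y$.

\emph{Times at which the buffer is full.} Divide $(0,L]$ into $\lceil\sqrt r\rceil$ equal cells, each open on the left. Call a cell \emph{heavy} if it contains at least $\sqrt r/2$ offers. The other cells contain at most $r$ offers in total. By Lemma~\ref{lem-overflow}, every window of length $t$ therefore meets a heavy cell.

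Let $u_0$ be the right endpoint of a heavy cell meeting $(g,g+t]$. While $u_j+t\le L$, let $u_{j+1}$ be the last right endpoint of a heavy cell in $(u_j,u_j+g]$. This produces $u_0<\dots<u_K$ with increments at most $g$ and with $u_K-u_0\ge L-3g$. The number $K$ is bounded, because $u_{j+2}>u_j+g$.

With probability $1-o(1)$, the buffer is full at some time in $(0,t]$, we have $N_L\le\sqrt r/2$, and none of the $K+1$ selected cells contains an epoch. The free space after time $t$ is then at most $N_L$, so $Z_{u_j}=B$ for every $j$.

Let $Y_0^*$ be the word accepted in $(0,u_0]$, and put $u_{K+1}=L$. For $1\le j\le K+1$, let $Y_j^*$ be the word accepted in $(u_{j-1},u_j]$ by a buffer started full at $u_{j-1}$. These words are independent. With probability $1-o(1)$,
\[
Y=Y_0^*\dotsm Y_{K+1}^*\qquad\text{and}\qquad|Y_j^*|=n_j:=N(u_{j-1},u_j]\quad(1\le j\le K).
\]

\emph{Symbols identify their intervals.} For a symbol $c$, let $p_j(c)$ be the probability that $c$ occurs in $Y_j^*$, and let $j(c)$ maximize it. For $j\ne j(c)$, independence and the rarity of repeats give $p_j(c)^2\le p_j(c)p_{j(c)}(c)=o(1)$, uniformly in $c$.

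Fix $\epsilon>0$. Since $H(Y)\le c_0$, the output lies with probability at least $1-\epsilon$ in a set of at most $e^{c_0/\epsilon}$ words. Choose $m$ with $\PP(N_L>m)\le\epsilon$, and let $\Sigma$ be the set of symbols in the last $m$ places of these words. When $Z_{u_0}=B$, at most $N_L$ packets are accepted after $u_0$. Thus, with probability at least $1-2\epsilon-o(1)$, all their symbols lie in $\Sigma$. As $|\Sigma|$ is bounded, with probability $1-o(1)$ no $c\in\Sigma$ occurs outside $Y^*_{j(c)}$. On these events, $n_j$ is the number of letters $c$ of $Y$ with $c\in\Sigma$ and $j(c)=j$.

Since $\epsilon$ is arbitrary, $(n_1,\dotsc,n_K)$ can be recovered from $Y$ with error probability $o(1)$. Apply Fano's inequality to the independent variables $\min(n_j,m')$, and then let the constant $m'$ grow. As the means are bounded, this gives
\[
H(Y)\ge\sum_{j=1}^K\HP(u_j-u_{j-1})-o(1)\ge(L-3g)\HP(g)/g-o(1),
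\]
which proves~\eqref{eq-claim2}. Apply Lemma~\ref{lem-block}, and let $L\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm-q}}
We have $\E(N_t-B)^+\le\E\binom{N_t}{B+1}=t^{B+1}/(B+1)!$. So~\eqref{eq-burst} with $t=\tau$ gives $\Gamma\le\ln(1/\tau)+1+1/B+o(1)$ for all $B\ge1$.

For the converse, note that $\Lambda\ge2\tau^{-B}\to\infty$. In Lemma~\ref{lem-block}, take
\[
L=B/\tau,\qquad\sigma(y)=\tfrac\Lambda2\,\#\{i:y_i=y_{i+1}\},\qquad\gamma(m)=m/\sqrt q.
\]
This choice is valid because, for a uniform word, the events $y_i=y_{i+1}$ are independent with probability $1/q$. It suffices to bound the cost of pairs $(x,z)$ whose cost is at most $2L\ln(1/\tau)$.

Let $s_0=0$, and let $s_1<s_2<\dotsb$ be the distinct offer times. \emph{Gap} $j$ is $(s_{j-1},s_j]$, with length $\Delta_j$. It is \emph{short} if $\Delta_j\le\sqrt\tau$. Let $c_j$ be the first symbol offered at $s_j$, and let $f_j=\PP(Z_{s_j}=B)$.

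\emph{Most time is spent in short gaps that start full.} In an offer-free interval of length $\Delta$, the wasted epochs cost at least
\begin{equation}\label{eq-waste}
\Lambda\,\E(N_\Delta-B)^+\ge\Lambda\,\PP(N_\Delta=B+1)=\Delta e^{-\Delta}(\Delta/\tau)^B/B.
\end{equation}
The left side is convex in $\Delta$ and vanishes at $0$. By evaluating the right side at $\sqrt\tau$, we see that for small $\tau$ the left side is at least $\Delta/(2\sqrt\tau)$ whenever $\Delta\ge\sqrt\tau$. This also applies to the interval after the last offer. The short gaps therefore have total length at least $L-4L\sqrt\tau\ln(1/\tau)-\sqrt\tau$.

If $j\ge1$ and $Z_{s_j}<B$, then a packet was accepted at $s_j$. Hence $\sum_j(1-f_j)\le L+B+1$. With $\omega_j=f_{j-1}\Delta_je^{-\Delta_j}$, we conclude that
\begin{equation}\label{eq-omega}
\Omega:=\sum_{j\text{ short}}\omega_j\ge L\big(1-O(\sqrt\tau\ln(1/\tau))\big).
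\end{equation}

\emph{The symbol that follows a filling.} Let $\varphi_k$ be the probability that an acceptance at time $s_k$ fills the buffer, and put $\varphi_0=1\{z=B\}$. After such a filling, the next epoch lies in gap $j>k$ with probability
\[
\pi_{kj}=e^{-(s_{j-1}-s_k)}(1-e^{-\Delta_j}),
\]
and the next accepted symbol is then $c_j$. Decomposing according to the last filling gives
\begin{equation}\label{eq-last}
\sum_{k<j}\varphi_k\pi_{kj}=f_{j-1}(1-e^{-\Delta_j})\ge\omega_j .
\end{equation}
Let $\rho_{kj}$ be the sum of $\pi_{kj'}$ over $j'>k$ with $j'\ne j$ and $c_{j'}=c_j$. Given the past at the filling, the next letter has entropy at least $-\sum_j\pi_{kj}\ln(\pi_{kj}+\rho_{kj})$. The next two epochs lie in gaps $j<j'$ with probability $\Delta_j\pi_{kj'}\ge\pi_{kj}\pi_{kj'}$, and the next two symbols are then $c_j,c_{j'}$. So these two symbols are equal with probability at least $\frac12\sum_j\pi_{kj}\rho_{kj}$.

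In the chain rule for $H(Y)$, condition each letter on the entire past at the preceding acceptance, and keep only the terms that follow a filling. Since $\ln(\pi+\rho)\le\ln\max(\pi,4/\Lambda)+\Lambda\rho/4$, we obtain
\begin{equation}\label{eq-fill}
H(Y)+\E\sigma(Y)\ge\sum_k\varphi_k\sum_{j>k}\pi_{kj}\ln\frac1{\max(\pi_{kj},4/\Lambda)}.
\end{equation}
Eventually all terms are nonnegative, so we may keep only the short gaps.

\emph{Summation.} If $B\ge2$, then $\Lambda\tau\to\infty$, and we fix any $\beta>0$. If $B=1$, then $\Lambda\tau=2$, and we take $\beta=-2$. In both cases $4/\Lambda\le e^{-\beta-1}\tau$ eventually. With $\bar\Delta_j=\max(\Delta_j,\tau/e)$, the logarithm in~\eqref{eq-fill} is therefore at least
\begin{equation}\label{eq-two}
\ln(1/\bar\Delta_j)+\min(s_{j-1}-s_k,\beta).
\end{equation}
By~\eqref{eq-waste} and~\eqref{eq-last}, the first term of~\eqref{eq-two} and the wasted epochs together contribute at least
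\[
\sum_{j\text{ short}}\omega_j\Big(\ln\frac1{\bar\Delta_j}+\frac{(\Delta_j/\tau)^B}{B}\Big)\ge\Omega\Big(\ln\frac1\tau+\frac1B\Big)\ge L\Big(\ln\frac1\tau+\frac1B-o(1)\Big).
\]
Here we used $y^B/B-\ln y\ge1/B$ for $y>0$, and then~\eqref{eq-omega}.

For the second term, let $\Phi=\sum_k\varphi_k$ and $\Pi=\sum_k\varphi_k\sum_{j\text{ short}}\pi_{kj}$. Since $\Omega\le\Pi\le\Phi\le L+B+1$, both equal $(1+o(1))L$. If $B=1$, the second term contributes $-2\Pi=O(L)$. Suppose $B\ge2$, and let $\xi$ be the exponential waiting time from a filling at $s_k$ to the next epoch. If that epoch lies in a short gap $j$, then $s_{j-1}-s_k\ge\xi-\sqrt\tau$. As $\E\min(\xi,\beta)=1-e^{-\beta}$, the contribution is at least
\[
\Phi(1-e^{-\beta}-\sqrt\tau)-\beta(\Phi-\Pi)=L(1-e^{-\beta}-o(1)).
\]
The correction terms in Lemma~\ref{lem-block} are $o(L)$. This proves the claim for $B=1$, and letting $\beta\to\infty$ proves it for $B\ge2$.\hfill$\Box$

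\subsection{Proof of Theorem~\ref{thm-main}}
By passing to subsequences, we may assume that $T$ has a limit in $[0,\infty]$.

If $T\to\infty$, the theorem follows from Lemmas~\ref{lem-probe} and~\ref{lem-large}.

Suppose $T\to T_0\in(0,\infty)$. Let $t=(1-\eta)T$, $b=B-2r$ and $e^\theta=1+b/t$. Eventually $B\ge t+b$. Since $k(e^\theta-1)\le e^{\theta k}$ for integers $k\ge0$,
\[
\E(N_t-B)^+\le(t/b)\,\E e^{\theta(N_t-t-b)}=(t/b)\,e^{-\psi(t,b)}.
\]
By~\eqref{eq-below} and~\eqref{eq-burst}, $\Gamma\le\HP(t)/t+o(1)$. Let $\eta\to0$ and combine this with Lemma~\ref{lem-mid}.

Finally, suppose $T\to0$. Equation~\eqref{eq-T} gives $\kappa/B=\ln(B/T)+O(1)$. Also $\kappa=\ln(B\Lambda)+O(1)$ and $\frac1B\ln(B+1)!=\ln B+O(1)$. Hence $\ln(1/\tau)=\ln(1/T)+O(1)$. Theorem~\ref{thm-q} now gives $\Gamma=\ln(1/T)+O(1)=(1+o(1))\HP(T)/T$.\hfill$\Box$

\section{Some Implications}\label{sec-impl}
Equation~\eqref{eq-largeq} is Theorem~\ref{thm-q} with $B$ fixed. Equation~\eqref{eq-largeB} is a special case of the following corollary.

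\begin{corollary}
If $B\to\infty$ and $\ln\ln q\le B^{o(1)}$, then
\[
C(B,q)=\ln q-(2+o(1))\frac{\ln B\,(\ln B+\ln\ln q)}{B^2}.
\]
\end{corollary}
\begin{IEEEproof}
Here $\kappa=B^{o(1)}$, so~\eqref{eq-T} forces $B/T\to0$. Then $\psi(T,B)\sim B^2/(2T)$, which gives $T\sim B^2/(2\kappa)$ and $\HP(T)\sim\ln B$.
\end{IEEEproof}

The leading term of the gap thus does not depend on the alphabet as long as a packet has $B^{o(1)}$ bits. In every regime of Theorem~\ref{thm-main}, the leading term is attained by uniform i.i.d. symbols on a schedule that does not depend on the message.

Our schedules use instantaneous bursts, and some such burstiness is necessary. Let $\Gamma_\delta(B,q)$ be the gap when all inputs must satisfy $t_{k+1}-t_k\ge\delta$. The following theorem is proved in Appendix~\ref{app-peak}.

\begin{theorem}\label{thm-peak}
There is an absolute constant $c>0$ such that, for every $\delta\in(0,1]$, all $B\ge B_0(\delta)$ and all $q\ge2$,
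\[
\frac{c\,\delta}{B(\ln B)^2}\le\Gamma_\delta(B,q)\le\frac{\ln(eqB)}{B}.
\]
\end{theorem}

For a fixed alphabet, any fixed peak rate at or above the service rate therefore gives a gap of $B^{-1+o(1)}$, compared with $B^{-2+o(1)}$ for an unconstrained sender.

\section{Conclusions}\label{sec-concl}
We have determined, to first order, the loss of a finite buffer with exponential service relative to the erasure bound, whenever the buffer or the alphabet is large. It equals the entropy rate of the service counts sampled once every $T$ time units. Here $T$ is the longest period for which a sender without feedback can avoid both overflow and significant waste. For fixed $B\ge2$ and growing alphabets, we have found the capacity up to a vanishing additive error. Our results are asymptotic, and they leave logarithmic factors open under a peak-rate constraint. They do not cover other service distributions or cross traffic.

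\appendices
\section{Proof of Lemma~\ref{lem-tail}}\label{app-tail}
Since $\psi(t,b)\le b^2/(2t)$, we have $B^2/T\ge2\kappa\to\infty$. Thus $B\to\infty$ and $T=o(B^2)$. Put $v=\min(B,B^2/T)$. As $\kappa\ge\ln(B\ln2)$, eventually $v\ge\ln B$, and so $r/B\le(\ln B)^{-1/4}$.

With $y=b/t$, the partial derivatives of $\psi$ satisfy
\[
-\partial_t\psi=y-\ln(1+y)\ge\tfrac14\min(y,y^2),\qquad0\le\partial_b\psi=\ln(1+y)\le\min(y,\sqrt y).
\]
Moving $t$ from $T$ to $(1\pm\eta)T$ at $b=B$ therefore changes $\psi$ by at least $\eta v/16$. Moving $b$ afterwards by at most $4r$ changes it by $O((\ln B)^{1/4}\sqrt v)=o(v)$. Hence, eventually,
\begin{equation}\label{eq-shift}
\psi\big((1+\eta)T,B+4r\big)\le\kappa-\frac{\eta v}{20},\qquad\psi\big((1-\eta)T,B-2r\big)\ge\kappa+\frac{\eta v}{20}.
\end{equation}
In~\eqref{eq-below} we have $\Lambda t/b\le2B\Lambda\le2e^\kappa$. So~\eqref{eq-below} follows from the second inequality in~\eqref{eq-shift} and the monotonicity of $\psi$ in $t$.

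For~\eqref{eq-above}, Stirling's bound gives $\PP(N_t=k)\ge e^{-\psi(t,k-t)}/(e\sqrt k)$. The interval $[t+B+2r,\,t+B+4r]$ contains at least $r$ integers $k$. Each satisfies $k-t-B-r\ge r$ and $k\le2T+2B$. Using $r^2\ge T$ and $e^\kappa\le2B\Lambda$, we obtain
\[
\Lambda\,\E(N_t-t-B-r)^+\ge\frac{T}{2eB\sqrt{2T+2B}}\,e^{\eta v/20}.
\]
The reciprocal of the fraction is $O(\sqrt v)$ if $T\ge B$, and $O(v^{3/2})$ otherwise. The right side is thus eventually at least $e^{\eta v/30}\ge B^{\eta/30}$.

\section{Proof of Theorem~\ref{thm-peak}}\label{app-peak}
\emph{Upper bound.} Let $B\ge2$, and offer one packet at each integer time. Then $V=Z_n-1$ is an irreducible Markov chain on $\{0,\dotsc,B-1\}$. Its one-step transition satisfies $V'-W+R=V+1-N$. Here $W>0$ implies $V'=0$ and $R=0$, while $R=1$ implies $V'=B-1$. Squaring and taking stationary expectations gives $(2B-1)\E R+\E W^2=1$. The long-run fraction $d$ of deleted packets is therefore at most $1/(2B-1)$.

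Use a uniform random code, and decode to a codeword that contains $Y$ as a subsequence. A wrong codeword of length $n$ contains a given word of length $m$ with probability at most $\binom nmq^{-m}$. So rates below $(1-d)\Lambda-H_b(d)$ are achievable, and $\Gamma_\delta\le d\ln(eq/d)\le\ln(eqB)/B$.

\emph{Lower bound.} The proof of Lemma~\ref{lem-block} applies to $\Gamma_\delta$, with the infimum restricted to $\delta$-spaced inputs. Take $L=(32B)^2$, $\ell=\lceil3\ln L\rceil$ and
\[
\sigma(y)=\tfrac{\ln2}2\,\#\{i:y_i=y_{i+1}=\dots=y_{i+\ell}\}.
\]
A maximal run of length $\ell+j$ contributes a factor $2^{j/2}$ to $e^{\sigma}$. A uniform word is constant on a given interval of that length with probability at most $2^{1-\ell-j}$. Summing over families of disjoint intervals shows that we may take $\gamma(m)=5m2^{-\ell}$. In particular, $\gamma(L)\le5$.

Fix $(x,z)$, and write $R=R(0,L]$ and $W=W(0,L]$. Since $N_L$ has point probabilities at most $L^{-1/2}$, we have $\E|N_L-a(0,L]|\ge\sqrt L/16=2B$. By~\eqref{eq-cons},
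\begin{equation}\label{eq-RW}
\E R+\E W\ge B.
\end{equation}
Call an index $i\ge0$ \emph{marked} if there is a surprise in $(i,i+\ell+1]$, or if $Y_{i+1},\dotsc,Y_{i+\ell+1}$ are equal and not blank. By~\eqref{eq-surprise}, the expected number of marked indices is at most $(\ell+1)\cost(x,z)$. Let $i_k$ be the number of acceptances before packet $k$.

Suppose packet $k\ge2$ is deleted. Then the buffer is full throughout $(t_k-\delta,t_k]$, and this interval has no epoch. Add one epoch at a uniformly chosen point of it. Packet $k$ is now accepted, and the fate of every other packet is unchanged. The new output $Y'$ is thus $Y$ with $x_k$ inserted after position $i_k$. If $Y$ and $Y'$ agree through position $i_k+\ell+1$, then the $\ell+1$ letters after position $i_k$ all equal $x_k$. Otherwise their first disagreement is a surprise for at least one of them. So $i_k$ is marked for $Y$ or for $Y'$.

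Exactly one epoch in an interval of length $\delta$ is $\delta$ times as likely as none. Hence
\[
\PP(k\text{ deleted})\le\PP(k\text{ deleted},\ i_k\text{ marked})+\delta^{-1}\PP(k\text{ accepted},\ i_k\text{ marked}).
\]
Each index equals $i_k$ for at most one accepted packet. The deleted packets with a common value of $i_k$ lie in one epoch-free interval. Outside the event in~\eqref{eq-gap}, there are at most $1+\ell/\delta$ of them. That event contributes at most $(1+L/\delta)(L+1)e^{1-\ell}\le1/\delta$. Summing over $k$ gives
\[
\delta\,\E R\le2+(\ell+2)(\ell+1)\cost(x,z).
\]
Also $\E W\le\cost(x,z)/\ln2$. By~\eqref{eq-RW}, $\cost(x,z)\ge c'\delta B/(\ln B)^2$ for an absolute constant $c'>0$ and all $B$ large enough in terms of $\delta$. The correction terms in Lemma~\ref{lem-block} are $O(\ln B)$, and dividing by $L$ proves the lower bound.

\end{document}
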